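\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Dimension Threshold for Uniform Stabilization by Suboptimal Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suboptimal model predictive control (MPC) spends a fixed number $\ell$ of optimizer iterations on each sample. Small gain arguments give values of $\ell$ that depend on how quickly the ideal closed loop decays. This paper determines when that dependence can be removed. We consider problems with $n$ states, Lipschitz second derivatives, stabilizing terminal conditions, a quadratically growing cost, and no active constraints at the origin. We ask for a region of attraction that is independent of the ideal decay rate. If $n\le 2^{\ell+2}$, the semismooth predictor-corrector method with $\ell$ corrector steps provides one, once it is warmstarted from a table of its past iterates. If $n>2^{\ell+2}$, no controller that accesses the problem only through $\ell$ model evaluations per sample provides one, even with randomization and unlimited memory and computation. One evaluation per sample is thus enough for eight states and not for nine. With the usual warmstart, we give a smooth scalar problem, not exponentially stable under ideal MPC, on which the predictor-corrector loop is unstable for every $\ell$.
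\end{abstract}

\section{Introduction}

Model predictive control (MPC) obtains each input from an optimal control problem (OCP). When there is no time to solve the OCP, a common remedy is to take a few Newton-type steps from a warmstart and apply the result. The designer must then decide how many steps to budget, and would prefer an answer that depends only on the size, smoothness and conditioning of the OCP.

The real-time iteration scheme \cite{rti} takes a single step per sample. The semismooth predictor-corrector (SSPC) method \cite{cdc} was applied to suboptimal MPC by Liao-McPherson, Nicotra and Kolmanovsky \cite{src}. They use a small gain argument to conclude that some number $\ell^*$ of corrector steps is stabilizing, and find that one step stabilizes a six-state spacecraft model. Their analysis was extended to other optimizers in \cite{tdo}, and a Lyapunov function for the coupled dynamics was constructed in \cite{zanelli}. The conditions in \cite{src,tdo,zanelli} are sufficient ones. They involve the gain or the decay rate of the ideal loop, and they deteriorate as its damping weakens.

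Other schemes are stable for any number of iterations \cite{scokaert,feller}. They rely on a warmstart that already decreases the cost, which is built from an explicitly known terminal control law. In \cite{src}, and here, such a law is only assumed to exist. Warmstarting from stored solutions at nearby states was proposed in \cite{schwenkel}, where memory improves performance and stability is inherited from a scheme of this second kind.

Lower bounds are available for neighbouring questions. The number of evaluations needed to solve one optimization problem is studied in \cite{ny,arjevani}. Limits on what feedback can do for a nonparametric uncertain plant were found in \cite{xieguo}. In online learning, the $p$th powers of the errors made in predicting a Lipschitz function of $d$ variables can be kept summable when $p>d$, but not when $p<d$ \cite{geneson}; see \cite{kimber} for $d=1$. There an adversary chooses the points at which predictions are required. In MPC these points are produced by a smooth time-invariant plant near an equilibrium, and the controller may evaluate the model wherever it likes, including at states it has yet to reach. We are not aware of an earlier lower bound for this setting.

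This paper makes three contributions. The first two concern OCPs with Lipschitz second derivatives, stabilizing terminal conditions, quadratic growth and no active constraints at the origin. The main one is a lower bound. If $n>2^{\ell+2}$, no controller that sees the problem only through $\ell$ model evaluations per sample has a region of attraction independent of the ideal decay rate (Theorem~\ref{thm:lower}). Second, the bound is exact, because SSPC with memory has such a region whenever $n\le 2^{\ell+2}$ (Theorem~\ref{thm:upper}). The smallest positive integer budget is therefore
\begin{equation}\label{eq:answer}
\ell^*(n)=\max\{1,\lceil\log_2 n\rceil-2\}.
\end{equation}
Third, with the warmstart of \cite{src} there is a smooth scalar problem on which no number of corrector steps is stabilizing (Theorem~\ref{thm:scalar}). Hence \cite[Theorem~6]{src} needs an additional hypothesis.

\section{Problem Setting and Controller Model}

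We study the system
\begin{equation}
x_{k+1}=f_d(x_k,u_k),\qquad x_k\in\R^n,
\end{equation}
with the constraint set $Z=\{(x,u)\mid c(x,u)\le0\}$, and the OCP
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\xi,u}~~&J(\xi,u)=V_f(\xi_N)+\sum_{i=0}^{N-1}l(\xi_i,u_i),\\
\text{s.t.}~~&\xi_0=x,\quad \xi_{i+1}=f_d(\xi_i,u_i),\\
&(\xi_i,u_i)\in Z,\quad \xi_N\in X_f,
\end{align}
\end{subequations}
where $0\le i<N$ and $X_f=\{x\mid c_N(x)\le0\}$. Its optimal value is denoted by $V(x)$. Ideal MPC applies the first input of a global minimizer. A single constant $L\ge1$ measures the regularity of the problem.

\begin{ass}\label{a:smooth}
The horizon and the numbers of inputs and constraints are at most $L$. The functions $f_d,l,V_f,c,c_N$ are $\mathcal C^2$. On the ball of radius $1/L$ about the origin, they and their first two derivatives are bounded by $L$ and are $L$-Lipschitz. At the origin, $f_d$, $l$ and $V_f$ vanish, and all components of $c$ and $c_N$ are at most $-1/L$.
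\end{ass}

\begin{ass}\label{a:term}
We have $V_f\ge0$, and $l(x,u)\ge\alpha(\|x\|)$ on $Z$ for some $\alpha\in\mathcal K_\infty$. For each $x\in X_f$ there is a $u$ with $(x,u)\in Z$, $f_d(x,u)\in X_f$ and
\[
V_f(f_d(x,u))+l(x,u)\le V_f(x).
\]
\end{ass}

\begin{ass}\label{a:growth}
For every $x$, each feasible point of \eqref{eq:ocp} satisfies $J(\xi,u)\ge(\|x\|^2+\|u\|^2)/L$.
\end{ass}

Let $\cP(n,L)$ be the class of problems with $n$ states that satisfy Assumptions~\ref{a:smooth}--\ref{a:growth}. Assumption~\ref{a:term} is the terminal condition used in \cite{src}. The function $\alpha$ is not tied to $L$, so the class contains loops that are damped arbitrarily weakly.

\begin{dfn}
An \emph{evaluation} at $(x,u,\xi)$ returns the values and all existing derivatives of $f_d,l,c$ at $(x,u)$ and of $V_f,c_N$ at $\xi$. An \emph{$\ell$-controller} is a causal, possibly randomized rule that measures $x_k$ exactly, makes evaluations at points of its choice, and has made at most $T_0+\ell(k+1)$ of them when it applies $u_k$. The offline budget $T_0$ is any number fixed independently of the problem. The controller knows $L$ and the dimensions, and has no other access to the problem. Its memory and computation are unrestricted.
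\end{dfn}

\begin{dfn}\label{d:uniform}
A budget $\ell$ \emph{stabilizes uniformly} in dimension $n$ if for every $L$ there are an $\ell$-controller and an $r>0$ with the following property. For every problem in $\cP(n,L)$ and every $\|x_0\|\le r$, with probability at least $1/2$, we have $(x_k,u_k)\in Z$ for all $k$ and $x_k\to0$. The least such integer $\ell\ge1$ is denoted by $\ell^*(n)$.
\end{dfn}

Throughout, $\ell\ge1$ and
\begin{equation}
p=2^{\ell+2}.
\end{equation}
This exponent has a simple origin. A predictor step of length $h$ leaves an error of order $h^2$. Each corrector squares the error, and the cost squares it once more, so the loss is of order $h^p$. We will see that the deciding question is whether a level set of $V$, which has dimension $n-1$, has room for about $h^{-p}$ states at mutual distance $h$.

Section~\ref{s:back} collects local facts about \eqref{eq:ocp}. Section~\ref{s:method} adds memory to SSPC, and Section~\ref{s:upper} analyzes the resulting loop. Section~\ref{s:lower}, which can be read on its own, proves the lower bound. Section~\ref{s:ex} treats the usual warmstart.

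\section{Background}\label{s:back}

Let $z$ collect the primal and dual variables of \eqref{eq:ocp}, and let $Hz=u_0$. Following \cite{src}, we write the KKT conditions as $F(z,x)=0$. The map $F$ stacks the gradient of the Lagrangian, the equality constraints, and the values $\psi(s_i,v_i)$ of the Fischer-Burmeister function
\[
\psi(s,v)=s+v-\sqrt{s^2+v^2}
\]
at the slack $s_i$ and multiplier $v_i$ of each inequality. For $s>0$ the function $\psi$ is smooth near $(s,0)$, with value $0$ and gradient $(0,1)$ there.

In Sections~\ref{s:back}--\ref{s:upper}, the constants $C$ and the meaning of ``small'' depend only on $n$, $L$ and $\ell$. In particular they do not depend on $\alpha$.

\begin{lmm}\label{l:local}
For a problem in $\cP(n,L)$ and small $x$ and $z$, the following hold.
\begin{enumerate}
\item[(i)] $F$ has a bounded, $C$-Lipschitz derivative and $\|(\partial_zF)^{-1}\|\le C$. The equation $F(z,x)=0$ has a unique small root $S(x)$, whose primal part is the global minimizer. Moreover, $S(0)=0$, $\|S'\|\le C$, and $S'$ is $C$-Lipschitz.
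\item[(ii)] $V$ is convex, $\|x\|^2/L\le V(x)\le C\|x\|^2$, and $\sqrt V$ is $C$-Lipschitz.
\item[(iii)] $(x,Hz)\in Z$, and $x^+=f_d(x,Hz)$ satisfies
\[
V(x^+)\le V(x)-\alpha(\|x\|)+C\|z-S(x)\|^2.
\]
\end{enumerate}
\end{lmm}

\begin{proof}
Let $\hat J(x,u)$ be the cost after the states have been eliminated. By Assumption~\ref{a:smooth}, every small $(x,u)$ is strictly feasible and $\nabla^2\hat J$ is bounded and $C$-Lipschitz there. Assumption~\ref{a:growth} gives $\nabla\hat J(0)=0$ and $\nabla^2\hat J(0)\succeq 2I/L$, so $\hat J$ is strongly convex on a small ball.

Since $V(x)\le\hat J(x,0)\le C\|x\|^2$, Assumption~\ref{a:growth} places every global minimizer in $\|u\|\le C\|x\|$. The minimizer $u^*(x)$ is therefore the unique small stationary point of $\hat J(x,\cdot)$. As a partial minimum of a convex function, $V$ is convex. Also $\|\nabla V(x)\|=\|\nabla_x\hat J(x,u^*(x))\|\le C\|x\|$. This proves (ii).

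The functions $l$ and $V_f$ have local minima at the origin, so $F(0,0)=0$. The slacks are bounded away from zero, so $F$ has the stated smoothness. The matrix $\partial_zF(0,0)$ is block triangular. One diagonal block is the identity. The other is the KKT matrix of the equality constrained problem. Its inverse is bounded by $C$, because the reduced Hessian is $\nabla_u^2\hat J(0)$ and the constraint Jacobian with respect to $\xi$ is block triangular with diagonal blocks $\pm I$. The implicit function theorem now gives (i).

For (iii), let $\hat u$ be the input sequence in $z$. It is feasible, and $\hat J(x,\hat u)\le V(x)+C\|\hat u-u^*(x)\|^2$ by stationarity. Drop its first element and append the input provided by Assumption~\ref{a:term}. The result is feasible at $x^+$ and costs at most $\hat J(x,\hat u)-l(x,Hz)$.
\end{proof}

\section{The Predictor Corrector Method with Memory}\label{s:method}

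The method keeps a table of entries $(x_j,z_j,D_j,\rho_j)$. Here $z_j$ estimates $S(x_j)$, $D_j$ estimates $S'(x_j)$, and $\rho_j$ records the quality of these estimates. The table starts with the single entry $(0,0,S'(0),0)$, indexed by $j=-1$. At time $k$ the method selects an entry $j$ that attains
\begin{equation}\label{eq:rho}
\rho_k=\min_{-1\le j<k}\max\{\|x_k-x_j\|,\ \rho_j/2\}.
\end{equation}
It then takes one predictor step and $\ell$ corrector steps,
\begin{subequations}\label{eq:pc}
\begin{align}
z_k^0&=z_j+D_j(x_k-x_j),\\
z_k^{i+1}&=z_k^i-\partial_zF(z_k^i,x_k)^{-1}F(z_k^i,x_k),\label{eq:corr}
\end{align}
\end{subequations}
sets $z_k=z_k^\ell$, and applies $u_k=Hz_k$. The new entry stores $D_k=-(\partial_zF)^{-1}\partial_xF$ at $(z_k^{\ell-1},x_k)$, which reuses the last Jacobian. Thus $F$ and its derivative are evaluated at $\ell$ points per sample. The second term in \eqref{eq:rho} keeps an inaccurate entry from being reused indefinitely.

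Two properties follow directly from \eqref{eq:rho}. First, $\rho_k\le\|x_k\|$. Second,
\begin{equation}\label{eq:sep}
j<k,\ \ \rho_k>\rho_j/2\quad\Longrightarrow\quad\|x_k-x_j\|\ge\rho_k.
\end{equation}
In particular, for each $t>0$ the states with $\rho_k\in(t,2t]$ are more than $t$ apart.

\begin{lmm}\label{l:err}
If $x_0,\dots,x_k$ are small, then \eqref{eq:pc} is well defined, $\|z_k-S(x_k)\|\le C\rho_k^{p/2}$, and
\begin{equation}\label{eq:diss}
V(x_{k+1})\le V(x_k)-\alpha(\|x_k\|)+C\rho_k^p.
\end{equation}
\end{lmm}

\begin{proof}
Let $b_k=\|z_k^0-S(x_k)\|$ and $b_{-1}=0$. When $b_j$ is small, Lemma~\ref{l:local}(i) and the quadratic convergence of Newton's method give
\[
\|z_j-S(x_j)\|\le Cb_j^{2^\ell},\qquad\|D_j-S'(x_j)\|\le Cb_j.
\]
If $j$ is selected at time $k$, a Taylor expansion of $S$ yields
\[
b_k\le C(b_j^2+b_j\rho_k+\rho_k^2)\le C_0(b_j^2+\rho_k^2).
\]
Suppose that $b_j\le2C_0\rho_j^2$ and $\|x_k\|\le1/(8C_0)$. Since $\rho_j\le2\rho_k$, we get $b_j\le8C_0\rho_k^2\le\rho_k$, and hence $b_k\le2C_0\rho_k^2$. By induction this bound holds at every step. The error estimate follows, and Lemma~\ref{l:local}(iii) gives \eqref{eq:diss}.
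\end{proof}

\section{Stability Properties of the Method}\label{s:upper}

When $n<p$, the separation property bounds $\sum_k\rho_k^p$ by a geometric series, in line with the learning bound in \cite{geneson}. At $n=p$ that series diverges. To reach this case we sum only over the steps that push $V$ to a new maximum. Call $k$ a \emph{record} if $V(x_{k+1})>\max_{0\le j\le k}V(x_j)$.

\begin{lmm}\label{l:rec}
If $R$ is small and $\|x_k\|\le R$ for $0\le k\le K$, then the sum of $\rho_k^n$ over the records $k\le K$ is at most $CR^n$.
\end{lmm}

\begin{proof}
Let $W=\sqrt V$. By \eqref{eq:diss}, a record has $0<\rho_k\le\|x_k\|$. Put
\[
y_k=\Big(1-\frac{\rho_k}{4\|x_k\|}\Big)x_k.
\]
Convexity gives $V(tx)\le tV(x)$ for $t\in[0,1]$, so $W(y_k)\le W(x_k)-\rho_k/(8\sqrt L)$. Since $W$ is Lipschitz, there is a constant $c_1\in(0,1/4)$ such that every point $y$ of the ball $B_k$ with centre $y_k$ and radius $c_1\rho_k$ satisfies $\|y\|\le R$ and
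\begin{equation}\label{eq:ball}
\|y-x_k\|\le\rho_k/2,\qquad W(y)\le W(x_k)-c_1\rho_k.
\end{equation}
By comparing volumes, it suffices to show that no point lies in more than $C$ of these balls.

Let $j<k$ be records and $y\in B_j\cap B_k$. Then $\|x_k-x_j\|\le(\rho_j+\rho_k)/2$, so \eqref{eq:sep} rules out $\rho_k>\rho_j$. On the other hand, \eqref{eq:diss} and \eqref{eq:ball} give
\begin{align*}
W(x_j)&<W(x_{k+1})\le W(x_k)+C\rho_k\\
&\le W(y)+C\rho_k\le W(x_j)-c_1\rho_j+C\rho_k.
\end{align*}
Thus $\rho_j/C\le\rho_k\le\rho_j$.

Take $j$ to be the first record whose ball contains $y$. The states of all such records lie within $\rho_j$ of $y$, and their values of $\rho$ fall into at most $C$ intervals $(t,2t]$ with $t\ge\rho_j/C$. By \eqref{eq:sep}, each interval accounts for at most $C$ of them.
\end{proof}

\begin{thm}\label{thm:upper}
Let $n\le2^{\ell+2}$. There are $r,C>0$, depending only on $n$, $L$ and $\ell$, such that for every problem in $\cP(n,L)$ and every $\|x_0\|\le r$, the closed loop under \eqref{eq:rho}--\eqref{eq:pc} satisfies
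\[
(x_k,u_k)\in Z,\qquad\|x_k\|+\|z_k\|\le C\|x_0\|
\]
for all $k$, and $(x_k,z_k)\to0$.
\end{thm}

\begin{proof}
Let $R^2=2LV(x_0)$, so that $R\le C\|x_0\|$. Suppose that $V(x_k)\le2V(x_0)$ for $k\le K$. Then $\|x_k\|\le R$ for $k\le K$ by Assumption~\ref{a:growth}. The running maximum of $V$ grows only at records, and by at most $C\rho_k^p$ each time. Since $p\ge n$ and $\rho_k\le R$, Lemma~\ref{l:rec} gives
\[
V(x_{K+1})\le V(x_0)+CR^{p-n}R^n\le2V(x_0)
\]
when $r$ is small, because $p>2$. By induction $\|x_k\|\le R$ for all $k$. Lemmas~\ref{l:local} and~\ref{l:err} then give the bound on $z_k$ and constraint satisfaction.

The trajectory is bounded, so by \eqref{eq:sep} only finitely many $\rho_k$ exceed any given positive number. Hence \eqref{eq:diss} implies
\[
V(x_{k+1})\le V(x_k)-\alpha\big(\sqrt{V(x_k)/C}\big)+o(1).
\]
Fix $t>0$. For large $k$, $V$ decreases by a fixed amount whenever $V(x_k)\ge t$, and it never increases by more than $t$. It therefore eventually stays below $2t$. Thus $x_k\to0$, and $z_k\to0$ by Lemma~\ref{l:err}.
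\end{proof}

\section{A Lower Bound for All Controllers}\label{s:lower}

Our hard problems have one input, horizon $N=1$, and the form
\begin{subequations}\label{eq:hard}
\begin{gather}
f_d(x,u)=e^{\phi(x,u)-\eps}\,\Phi(x),\\
l(x,u)=\eps\|x\|^2+\phi(x,u),\quad V_f(x)=\|x\|^2,\\
Z=\{\|x\|^2\le1,\ -2\le u\le2\},\quad X_f=\{\|x\|^2\le1\}.
\end{gather}
\end{subequations}
The map $\Phi$ moves the state along spheres, and any input error pushes the state outward.

\begin{lmm}\label{l:template}
Let $\Phi$ and $\phi\ge0$ be smooth, with $\|\Phi(x)\|=\|x\|$ and $\partial_u^2\phi\ge c_0>0$ on $Z$. Suppose that $\phi(x,\kappa(x))=0$ for $\|x\|\le1$, where $|\kappa(x)|\le\|x\|$. Let $\eps$ be a constant in $(0,1/2]$ or the function $\frac12e^{-1/\|x\|^2}$. Then \eqref{eq:hard} satisfies Assumptions~\ref{a:term} and~\ref{a:growth}, with $L$ depending only on $c_0$. Ideal MPC applies $u=\kappa(x)$ and gives $\|x^+\|=e^{-\eps}\|x\|$ on the whole unit ball.
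\end{lmm}

\begin{proof}
The cost $J=\eps\|x\|^2+\phi+e^{2\phi-2\eps}\|x\|^2$ is increasing in $\phi$, so the feasible input $\kappa(x)$ is its unique minimizer. This input verifies Assumption~\ref{a:term}, since $\eps+e^{-2\eps}\le1$ on $[0,1/2]$. Assumption~\ref{a:growth} follows from $J\ge\frac{c_0}2(u-\kappa)^2+\|x\|^2/e$ and $\|x\|^2+u^2\le2(u-\kappa)^2+3\|x\|^2$.
\end{proof}

We will hide independent perturbations of $\kappa$ along an orbit of $\Phi$. When $n=p+1$, the perturbations at one spatial scale raise $\log\|x\|$ by only a small constant. The orbit must therefore be well spread over a $p$-dimensional set at many scales, while the map stays close to the identity.

The next lemma, proved in the appendix, supplies such an orbit. It adapts the skew products of Furstenberg \cite{furst} and the fast periodic approximations of Anosov and Katok \cite{ak}. Let $\T=\R/\mathbb Z$, give $\T^{p-1}\times\R$ the maximum metric, and put
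\[
\eta=\frac1{4(\ell+1)},\qquad\lambda=\frac\eta9,\qquad A=2+\frac1\eta.
\]

\begin{lmm}\label{l:orbit}
Let $a\le1$ be a power of $1/2$, let $\bar s=a^{-2}$, and let $m_1$ be a sufficiently large power of two. Define
\[
m_{s+1}=a\,m_s^{p+2},\qquad K_s=a\,m_s^p/8,\qquad K_0=0.
\]
There are $\omega\in\R^{p-1}$ and a smooth $w:\T^{p-1}\to\R$, with $\|\omega\|+\|w\|_{\mathcal C^3}=O(1/m_1)$, such that the orbit $\zeta_k=(\theta_k,y_k)$ of $(0,0)$ under
\begin{equation}\label{eq:skew}
(\theta,y)\mapsto(\theta+\omega,\ y+w(\theta))
\end{equation}
has the following properties for $s=1,\dots,\bar s$.
\begin{enumerate}
\item[(a)] The points $\zeta_k$, $0\le k<K_s$, are at least $1/(2m_s)$ apart.
\item[(b)] There is a set $\cG_s\subset[K_{s-1},K_s)$ of at least $(1-\eta)K_s$ times such that each $k\in\cG_s$ satisfies $|y_k|\le A$ and $\dist(\zeta_k,\zeta_{k'})\ge2\lambda/m_{s-1}$ for all $0\le k'<K_{s-1}$.
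\end{enumerate}
\end{lmm}

\begin{thm}\label{thm:lower}
Let $n>2^{\ell+2}$. There is an $L$, depending only on $n$ and $\ell$, with the following property. For every $r\in(0,1/2)$ and every $T_0$, there are a constant $\eps>0$, a state $x_0$ with $\|x_0\|=r$, and a finite family $\mathcal F\subset\cP(n,L)$ of $\mathcal C^\infty$ problems of the form \eqref{eq:hard} such that:
\begin{enumerate}
\item[(i)] On each member of $\mathcal F$, ideal MPC satisfies the constraints and gives $\|x^+\|=e^{-\eps}\|x\|$ on the unit ball.
\item[(ii)] On a uniformly random member of $\mathcal F$, every $\ell$-controller with offline budget $T_0$, started at $x_0$, violates the constraint $\|x\|\le1$ with probability at least $0.99$. This holds even if it knows $\mathcal F$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat $n=p+1$. Any further coordinates can be left unchanged by $\Phi$, ignored by $\phi$, and initialized at zero. In this proof $C$ depends only on $\ell$. Put $M=2(\ell+2)/\eta$ and
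\begin{equation}\label{eq:gamma}
\gamma=\eta\,a\,r^p/16.
\end{equation}
Since $\bar s\gamma=\eta r^p/(16a)$, we can fix $a$ so small that
\begin{equation}\label{eq:enough}
\bar s\gamma\ge1+\log(1/r).
\end{equation}
We then take $m_1$ large in terms of $\ell,r,a,T_0$, and finally set $\eps=\gamma/(4K_{\bar s})$. We refer to the times in $[K_{s-1},K_s)$ as stage $s$. The aim is to make $\log\|x\|$ gain $\gamma$ per stage.

\emph{Step 1: The map $\Phi$.}
Repeated use of polar coordinates embeds $\T^{p-1}\times\R$ as an open subset of $\R^p$. Hence we can fix a diffeomorphism $E$ from $\T^{p-1}\times(-3,3)$ onto an open subset of the unit sphere in $\R^{p+1}$. When $x=\|x\|E(\theta,\tanh y)$, write $\zeta(x)=(\theta,y)$. Also write $t(x)=\log(\|x\|/r)$.

In the coordinates $(\theta,\tau)$ with $\tau=\tanh y$, the map \eqref{eq:skew} adds the displacement
\[
d(\theta,\tau)=\Big(\omega,\ \frac{(1-\tau^2)\tanh w(\theta)}{1+\tau\tanh w(\theta)}\Big),
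\]
which is smooth for $|\tau|<3$ and is $O(1/m_1)$ in $\mathcal C^3$. Take a smooth cutoff $\varsigma(\tau,\|x\|)\in[0,1]$ that equals $1$ when $|\tau|\le1$ and $\|x\|\ge r/2$, and vanishes when $|\tau|\ge2$ or $\|x\|\le r/4$. For $x=\|x\|E(\theta,\tau)$ define
\[
\Phi(x)=\|x\|\,E\big((\theta,\tau)+\varsigma(\tau,\|x\|)\,d(\theta,\tau)\big),
\]
and let $\Phi(x)=x$ elsewhere. This map is smooth and preserves the norm. For large $m_1$ it is within distance $1$ of the identity in $\mathcal C^3$ on the unit ball.

Let $x_0=rE(0,0)$. For any $\phi\ge0$ and any inputs,
\begin{equation}\label{eq:radial}
t(x_k)=\Lambda_k-k\eps,\qquad\Lambda_k=\sum_{i<k}\phi(x_i,u_i).
\end{equation}
For $k\le K_{\bar s}$ we have $k\eps\le\gamma/4$, so $\|x_k\|\ge r/2$ and $\zeta(x_k)=\zeta_k$. The controller thus affects only the radius.

\emph{Step 2: Disjoint cells.}
To each $k\in\cG_s$ assign the cell $Q_k=\pi_k^{-1}\big((-1,1)^{p+1}\big)$, where
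\[
\pi_k(x)=\Big(\frac{t(x)-(s-\frac12)\gamma}{\gamma},\ \frac{m_s}{\lambda}\big(\zeta(x)-\zeta_k\big)\Big).
\]
Its \emph{core} is $\pi_k^{-1}\big([-\frac34,\frac34]^{p+1}\big)$. Cells of the same stage are disjoint by Lemma~\ref{l:orbit}(a), and cells of consecutive stages are disjoint by Lemma~\ref{l:orbit}(b). All other pairs have disjoint ranges of $t$.

On a cell we have $\|x\|\ge r/2$ and $|y|\le A+1$, so the $i$th derivatives of $t$ and $\zeta$ are bounded by $Cr^{-i}$ for $1\le i\le3$. Taking $m_1\ge1/\gamma$, we obtain
\begin{equation}\label{eq:chart}
\|\nabla^i\pi_k\|\le Ch^{-i}\quad(1\le i\le3),\qquad h=r/m_s.
\end{equation}

\emph{Step 3: The function $\phi$.}
Fix smooth cutoffs $\chi_0,\dots,\chi_\ell$ with values in $[0,1]$ and compact support in $(-1,1)^{p+1}$. We require that all equal $1$ on $[-\frac34,\frac34]^{p+1}$ and that $\chi_j=1$ on $\supp\chi_{j+1}$. Fix also a smooth $\beta:\R\to[0,1]$ with compact support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$.

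Each cell has its own digits $\sigma_0,\dots,\sigma_\ell\in\{1,\dots,M\}$. With $h$ as in \eqref{eq:chart}, they define
\begin{gather*}
\delta_j=h^{2^j},\qquad\mu_0=0,\qquad\mu_{j+1}=\mu_j+2\sigma_j\delta_{j+1},\\
I_j=(\mu_j-\delta_j,\ \mu_j+\delta_j).
\end{gather*}
Given $\mu_j$, the $M$ possible intervals $I_{j+1}$ are disjoint. They lie in the middle half of $I_j$ once $(2M+1)h\le1/2$. For $x\in Q_k$ and $0\le j\le\ell$ set
\[
g_j(x,u)=(\mu_{j+1}-\mu_j)\,\chi_j(\pi_k(x))\,\beta\Big(\frac{u-\mu_j}{\delta_j}\Big).
\]
Let $G=u-\sum_{j=0}^{\ell}g_j$ when $x$ is in a cell and $G=u$ otherwise, and let $\phi=G^2$. The family $\mathcal F$ consists of the problems \eqref{eq:hard} given by all choices of digits.

We check that its regularity does not depend on $r$ or $m_1$. By \eqref{eq:chart} and $\delta_j\le h$,
\[
\|\nabla^ig_j\|\le C\delta_j^{2-i},\qquad0\le i\le3.
\]
Consider a point in the support of some $g_j$, and take the largest such $j$. The nesting of the supports gives $g_i=\mu_{i+1}-\mu_i$ there for all $i<j$. Hence $G=u-\mu_j-g_j$ at that point, and
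\begin{gather*}
|G|\le2\delta_j,\qquad\|\nabla(G-u)\|\le Ch,\\
\|\nabla^2G\|\le C,\qquad\|\nabla^3G\|\le C/\delta_j.
\end{gather*}
In the third derivative of $G^2$, the term $\nabla^3G$ appears only multiplied by $G$. Off the supports, $\phi=u^2$ locally. Therefore $\|\phi\|_{\mathcal C^3(Z)}\le C$. For large $m_1$ we also have, everywhere,
\[
\partial_uG\ge\tfrac12,\qquad\partial_u^2\phi=2(\partial_uG)^2+2G\,\partial_u^2G\ge1.
\]
So $G(x,\cdot)$ has a unique zero $\kappa(x)$. It vanishes outside the cells, and $|\kappa(x)|\le Ch^2\le\|x\|$ inside them. Together with Step~1 and Lemma~\ref{l:template}, this shows that $\mathcal F\subset\cP(n,L)$ for some $L\le C$, and proves (i).

On the core of a cell, $\kappa(x)=\mu_{\ell+1}$, because $\mu_{\ell+1}$ lies in the middle half of each of $I_0,\dots,I_\ell$. Strong convexity then gives
\begin{equation}\label{eq:loss}
\phi(x,u)\ge\tfrac12\delta_{\ell+1}^2=\tfrac12h^p
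\end{equation}
whenever $x$ is in the core and $u\notin I_{\ell+1}$.

\emph{Step 4: What the controller learns.}
Fix the controller's random seed, and draw all digits independently and uniformly. A \emph{probe} is a pair $(x,u)$ that is either evaluated or applied to the plant. What the controller learns from a probe, including the next state, is determined by the germ of $\phi$ at $(x,u)$.

We expose digits as the probes occur. Suppose that $x$ lies in a cell whose first unexposed digit is $\sigma_j$. We expose $\sigma_j$. If $u\in I_{j+1}$, we call the probe \emph{lucky} and expose the remaining digits of that cell as well. If $u\notin I_{j+1}$, then $g_{j+1},\dots,g_\ell$ vanish near $(x,u)$, whatever the remaining digits are. Probes outside the cells, or in fully exposed cells, expose nothing and are not lucky.

In each case the answer is determined by the exposed digits. The unexposed digits therefore stay independent and uniform, and each probe is lucky with conditional probability at most $1/M$.

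We may assume $T_0\le\eta K_1$. At most $(\ell+2)K_s$ probes occur up to the end of stage $s$. The number of lucky ones is dominated by a binomial variable with mean $\eta K_s/2$. By Chebyshev's inequality it exceeds $\eta K_s$ with probability at most $2/(\eta K_s)$. For large $m_1$ these probabilities sum to less than $0.01$. From now on, assume that none of these events occurs.

By the end of stage $s$, the number of cells that have received more than $\ell$ evaluations is at most
\[
\frac{T_0+\ell K_s}{\ell+1}\le(1-3\eta)K_s.
\]
Since $|\cG_s|\ge(1-\eta)K_s$, there are at least $\eta K_s$ times $k\in\cG_s$ whose cell has by then received at most $\ell$ evaluations and no lucky probe. Call these times \emph{unresolved}.

Let $k$ be unresolved, with $x_k$ in the core of $Q_k$. By Lemma~\ref{l:orbit}(a), no earlier state lies in $Q_k$. So at most $\ell$ of its $\ell+1$ digits have been exposed when $u_k$ is applied. The probe $(x_k,u_k)$ exposes a further digit $\sigma_j$ and is not lucky. Hence $u_k\notin I_{j+1}\supseteq I_{\ell+1}$, and \eqref{eq:loss} applies.

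\emph{Step 5: Escape.}
We show by induction that $\Lambda_{K_s}\ge s\gamma$. This holds for $s=0$. Suppose that it holds for $s-1$ and fails for $s$. Since $\Lambda_k$ is nondecreasing, \eqref{eq:radial} gives
\[
(s-1)\gamma-\gamma/4\le t(x_k)<s\gamma
\]
throughout stage $s$. As $\zeta(x_k)=\zeta_k$, the state $x_k$ lies in the core of $Q_k$ for every $k\in\cG_s$. Summing \eqref{eq:loss} over the unresolved times and using \eqref{eq:gamma}, we find
\[
\Lambda_{K_s}-\Lambda_{K_{s-1}}\ge\eta K_s\cdot\frac{r^p}{2m_s^p}=\gamma,
\]
which is a contradiction. Finally, \eqref{eq:enough} gives $t(x_{K_{\bar s}})\ge\bar s\gamma-\gamma/4>\log(1/r)$, that is, $\|x_{K_{\bar s}}\|>1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} leave no gap between them.

\begin{cor}
For every $n\ge1$, the budget $\ell^*(n)$ of Definition~\ref{d:uniform} is given by \eqref{eq:answer}.
\end{cor}

\begin{proof}
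Let $n\le2^{\ell+2}$. A problem in $\cP(n,L)$ stays in this class when its horizon is cut to one. Indeed, Assumption~\ref{a:term} extends any feasible point of the short problem to a feasible point of the original one at no greater cost, so Assumption~\ref{a:growth} is inherited. For $N=1$, each corrector step uses one evaluation, and $S'(0)$ uses one offline. Theorem~\ref{thm:upper} thus provides the required $\ell$-controller.

Let $n>2^{\ell+2}$, and take $L$ from Theorem~\ref{thm:lower}. For any $\ell$-controller and any radius, some member of the corresponding family $\mathcal F$ defeats the controller with probability at least $0.99$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:lower} concerns guarantees that hold across a class. The family depends on $r$, and the rate $\eps$ produced by the proof is extremely small. The theorem does not exclude a region of attraction that shrinks with $\eps$. It applies to every larger class, including classes with constraints active at the origin, which Theorem~\ref{thm:upper} does not cover. Conversely, Theorem~\ref{thm:upper} bounds only the number of Newton steps. Its table grows by one entry per sample.
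\end{rmk}

\section{A Scalar Example}\label{s:ex}

The scheme in \cite{src} always predicts from the latest iterate. It applies \eqref{eq:corr} $\ell$ times to
\begin{equation}\label{eq:old}
z_k^0=z_{k-1}-(\partial_zF)^{-1}\partial_xF\,(x_k-x_{k-1}),
\end{equation}
with the derivatives taken at $(z_{k-1},x_{k-1})$. Consider \eqref{eq:hard} with $n=1$ and
\begin{equation}\label{eq:ex}
\begin{gathered}
\Phi(x)=-x,\qquad\eps(x)=\tfrac12e^{-1/x^2},\\
\phi(x,u)=\varphi(u-x^2),\qquad\varphi(t)=e^t-1-t.
\end{gathered}
\end{equation}
By Lemma~\ref{l:template}, this smooth problem lies in $\cP(1,L)$ for some $L$, and $\kappa(x)=x^2$. The ideal loop is asymptotically but not exponentially stable.

The problem also meets Assumptions~1--4 of \cite{src}, with the bound on the measured state describing the parameter set $X=[-1,1]$. The first three are immediate from Lemma~\ref{l:template}. For the fourth, note that after the states are eliminated the cost is strongly convex in $u$ and the constraints are convex. The minimizer is thus the only KKT point. No input or terminal constraint is active there, so linear independence and the strong second order condition hold.

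\begin{thm}\label{thm:scalar}
For the problem \eqref{eq:ex} and every $\ell\ge1$, there is an $r_\ell>0$ such that the closed loop under \eqref{eq:old} leaves $[-r_\ell,r_\ell]$ from every initial condition with $0<|x_0|\le r_\ell$ and $z_0=S(x_0)$. In particular, the origin is unstable for every $\ell$.
\end{thm}

\begin{proof}
Let $e_k=z_k-S(x_k)$. We write $\asymp$ for equality up to positive factors that depend only on $\ell$. We show by induction that, while the states are small,
\begin{equation}\label{eq:claim}
\|e_k\|\asymp|He_k|\asymp|x_k|^{p/2},\qquad k\ge1.
\end{equation}
The induction step uses only $\|e_{k-1}\|\le|x_{k-1}|^3$. This holds for $k=1$, and it follows from \eqref{eq:claim} afterwards since $p/2\ge4$.

Write $x=x_k$ and $\Delta x=x_k-x_{k-1}$. The states $x_k$ and $x_{k-1}$ have opposite signs and comparable sizes, so $|\Delta x|\asymp|x|$. The error after the predictor step is
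\[
z_k^0-S(x)=-\tfrac12S''(0)\Delta x^2+O(|x|^3).
\]
Since $HS(x)=x^2$, both this error and its input component have size $\asymp x^2$.

Now consider a corrector step from an iterate with error $e$, and let $t=He=u-x^2$. Both kinds of step preserve $\xi_0=x$. They also keep the inequality multipliers at zero, because $\psi$ has value $0$ and gradient $(0,1)$ at $(s,0)$. The row of $F$ that belongs to $u$ therefore reduces to $\varphi'(t)(1+\nu f_d(x,u))$, where $\nu$ is the multiplier of $f_d(\xi_0,u)-\xi_1=0$.

The Newton step has size $O(\|e\|)$, while $\varphi'(t)=O(\|e\|)$ and $f_d=O(|x|)$. Linearizing this row thus gives $\varphi'(t)+\varphi''(t)\Delta u=O(|x|\|e\|^2)$. Since $t-\varphi'(t)/\varphi''(t)=t-1+\exp(-t)$, the new error $e^+$ satisfies
\[
He^+=\tfrac12t^2+O(\|e\|^3+|x|\|e\|^2),\qquad\|e^+\|=O(\|e\|^2).
\]
So if $\|e\|\asymp|He|\asymp|x|^i$ with $i\ge2$, then $\|e^+\|\asymp|He^+|\asymp|x|^{2i}$. After $\ell$ steps we obtain \eqref{eq:claim}.

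It follows that $\phi(x_k,u_k)\ge c_\ell|x_k|^p$ for some $c_\ell>0$. Choose $r_\ell$ so small that also $\eps(x)\le c_\ell|x|^p/2$ on $[-r_\ell,r_\ell]$. While the state remains in this interval,
\[
|x_{k+1}|\ge|x_k|\exp(c_\ell|x_k|^p/2),\qquad k\ge1.
\]
Since $x_1\ne0$, the state must leave.
\end{proof}

The proof of \cite[Theorem~6]{src} needs the small gain condition $\gamma_1(\gamma_2(s,\ell))<s$, where $\gamma_1$ is the gain of the ideal loop and $\gamma_2$ that of the optimizer. It infers this from $\gamma_2(s,\ell)\to0$ as $\ell\to\infty$. The example shows that no single $\ell$ need work for all small $s$. The optimizer error is a power of $|x|$, whereas the damping may be smaller than every power. On the same problem, Theorem~\ref{thm:upper} shows that one corrector step with memory is locally stabilizing.

\section{Conclusions}

For OCPs with Lipschitz second derivatives, stabilizing terminal conditions, quadratic growth and no active constraints at the origin, we determined how many model evaluations per sample give a region of attraction independent of the ideal decay rate. The answer is $\max\{1,\lceil\log_2n\rceil-2\}$. SSPC attains it when warmstarted from a table of past iterates, and no other use of the evaluations does better. With the usual warmstart, no finite number of corrector steps is always enough. It remains open to find the best radius as a function of the decay rate, the threshold under bounds on higher derivatives, and the price of restricting the table to a fixed size.

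\appendix

\noindent\textbf{Proof of Lemma~\ref{l:orbit}:}
All $m_s$ are powers of two, and for large $m_1$ we have $m_s^{p+1}\mid m_{s+1}$. Superscripts in parentheses denote coordinates, and $C$ depends only on $p$. Define
\begin{gather*}
\omega=\sum_{s=1}^{\bar s+1}\big(m_s^{-1},m_s^{-2},\dots,m_s^{-(p-1)}\big),\\
Y(\theta)=a\sum_{s=1}^{\bar s}\sin\big(2\pi m_s^2\theta^{(1)}\big),
\end{gather*}
and $w(\theta)=Y(\theta+\omega)-Y(\theta)$. Modulo one, $m_s^2\omega^{(1)}$ equals $\nu_s=m_s^2\sum_{t>s}m_t^{-1}$, and
\[
\frac1{a\,m_s^p}\le\nu_s\le\frac{1.1}{a\,m_s^p}=\frac{1.1}{8K_s}.
\]
The $s$th term of $w$ therefore has $\mathcal C^3$ norm at most $Ca\,m_s^6\nu_s\le Cm_s^{-2}$, since $p\ge8$. This gives the bound on $w$, and the bound on $\omega$ is clear. The orbit is
\begin{equation}\label{eq:yk}
\theta_k=k\omega,\qquad y_k=Y(k\omega)=a\sum_{t=1}^{\bar s}\sin(2\pi k\nu_t).
\end{equation}

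Fix $s$ and write $m=m_s$. Split $\omega=\omega'+\omega''$, where $\omega'$ is the sum of the first $s$ terms. The first coordinate of $\omega'$ is $P/m$ with $P$ odd. For large $m_1$,
\begin{equation}\label{eq:tails}
\begin{gathered}
K_s\|\omega''\|_\infty\le\frac1{m^2},\qquad
2\pi\sum_{t<s}\frac{m_t^2}{m^2}\le\frac1m,\\
2\pi K_s\sum_{t>s}\nu_t\le\frac1m.
\end{gathered}
\end{equation}

\emph{Part (a).} Let $0\le k'<k<K_s$ and $q=k-k'$.

Suppose first that $m^{p-1}\nmid q$, and let $i\le p-1$ be the least positive integer with $m^i\nmid q$. If $i=1$, the first coordinate of $q\omega'$ is $qP/m$. If $i>1$, then $m_t^i\mid m\mid q$ for all $t<s$, so the $i$th coordinate of $q\omega'$ equals $q/m^i$ modulo one. In both cases it is a multiple of $1/m$ that is not an integer. By \eqref{eq:tails},
\[
\dist(\theta_k,\theta_{k'})\ge\frac1m-\frac1{m^2}\ge\frac1{2m}.
\]

Suppose now that $m^{p-1}\mid q$. We compare $y_k$ and $y_{k'}$ term by term in \eqref{eq:yk}. For $t=s$ both phases lie in $[0,\pi/3]$, where the cosine is at least $1/2$. These two terms therefore differ by at least $a\pi q\nu_s\ge\pi/m$. Since $qP/m$ is an integer, $\theta_k^{(1)}$ and $\theta_{k'}^{(1)}$ are within $m^{-2}$ of each other. By \eqref{eq:tails}, the terms with $t<s$ then contribute at most $1/m$ in total, and so do the terms with $t>s$. Hence $|y_k-y_{k'}|\ge(\pi-2)/m>1/(2m)$.

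\emph{Part (b).} Let
\[
\tilde y_k=a\sum_{t<s}\sin(2\pi m_t^2Pk/m).
\]
By \eqref{eq:tails}, $|y_k-\tilde y_k|\le a+2/m\le2$ for $k<K_s$. Since $P$ is odd and $m\mid K_s$, the product $Pk$ takes every residue modulo $m$ equally often. The frequencies $m_t^2$ are distinct and lie in $(0,m/2)$, so the sines are orthogonal. The mean of $\tilde y_k^2$ over $k<K_s$ is thus $a^2(s-1)/2\le1/2$. By Markov's inequality, $|y_k|>A$ for at most $\eta^2K_s/2$ of these times.

Let $s>1$. By part (a), the number of times $k<K_s$ with $\zeta_k$ within $2\lambda/m_{s-1}$ of a given point is at most
\[
\Big(\frac{8\lambda m}{m_{s-1}}+1\Big)^p\le\Big(\frac{\eta m}{m_{s-1}}\Big)^p=\eta^p\frac{K_s}{K_{s-1}}.
\]
So at most $\eta^pK_s$ times $k<K_s$ have $\zeta_k$ that close to some $\zeta_{k'}$ with $k'<K_{s-1}$. These include all $k<K_{s-1}$. Let $\cG_s$ consist of the times $k<K_s$ in neither exceptional set. Since $\eta^2/2+\eta^p\le\eta$, it has the required size. \hfill$\square$

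\end{document}
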